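\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The First Lost Walk: A Short Proof that Dropouts\\ and Port Numbers Identify Every Neighborhood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papp, Martinkus, Faber and Wattenhofer showed that a graph neural network with random node dropouts and port numbers separates any two non-isomorphic $d$-hop neighborhoods. We give a simpler proof of this theorem. We sort the walks from the root by length and then by port numbers, and look at the first walk that each run loses. These first lost walks name the nodes of the neighborhood, and a single test gives its edges. The network in our proof only concatenates its messages, and the number of runs follows from a union bound. The argument also shows that any fixed pair of non-isomorphic neighborhoods can be separated with one-sided error.
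\end{abstract}

\section{Introduction}

A message passing Graph Neural Network (GNN) sees the surroundings of a node as a tree of walks. In general it cannot tell whether two of these walks end at the same node, so it confuses graphs as simple as cycles of different lengths. The DropGNNs of Papp, Martinkus, Faber and Wattenhofer \cite{drop} address this by running the GNN several times, each time with a random set of nodes deleted.

The main expressiveness theorem for this model \cite[Theorem~4]{drop} says that, with port numbers and enough runs to see each single-node deletion, a DropGNN distinguishes any two non-isomorphic $d$-hop neighborhoods. The difficulty is that the root is not told which nodes were deleted in a run, or how many. Moreover, a deleted node also hides the part of the tree behind it.

In this paper, we handle both problems with one observation. If the walks are sorted in breadth-first order, then the \emph{first} walk lost in a run ends at a deleted node, and it is a name for this node that does not depend on the run.

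\subparagraph*{Our contributions.} We turn this observation into an explicit description of the nodes and edges of the neighborhood. This gives a short proof of the full theorem, for all depths, node features and port numberings, which relies on no outside result. Separately, we reprove the two sampling theorems of \cite{drop}, and remove a quadratic term from the second. Our main proof uses neither of them.

\section{Related Work}

The only earlier proof of the theorem that we know is the original one \cite[Appendix~C.2]{drop}. It adapts the injective GNNs of \cite{gin} to ports, and passes to distributed algorithms through the equivalence in \cite{ports}. It then rebuilds the neighborhood by induction on the radius, with one procedure to merge the copies of a node in the next level, and another to find the edges within a level. The number of runs comes from a Chernoff bound.

We keep two ideas from that proof: copies of a node vanish together, and run aggregation can test for one particular embedding. We replace the induction and its two procedures by a single adjacency rule. We also need neither the injectivity theorem nor the equivalence with distributed algorithms, since we work directly with the concatenation layer of Sato, Yamada and Kashima \cite{ports}.

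Our tools are classical. Describing the knowledge of an anonymous node by its tree of walks goes back to Angluin \cite{angluin} and to Yamashita and Kameda \cite{views}. Naming nodes by their order of discovery in a breadth-first search is a standard way to canonize automata \cite{amr} and graphs with locally distinct edge labels \cite{site}. There, the graph is given. Our point is that the same names can be read off from dropouts when the graph is unknown.

Finally, similar reconstruction problems arise when mapping a graph with a pebble \cite{dudek, pebble}, and when inferring a multicast tree from packet losses \cite{loss}. For GNNs without ports, Papp and Wattenhofer \cite{compare} show that deleting nodes is strictly weaker than marking them.

\section{Lost walks}

\subsection{About DropGNNs}

We consider a simple undirected graph with a feature vector $f_v$ at each node $v$. By appending a coordinate $1$, we can assume $f_v \neq 0$. Each node labels its edges with distinct \emph{port numbers} from $\{1,\dots,\Delta\}$, where $\Delta$ bounds the degrees of the graphs being compared. A GNN layer updates each node from its own embedding and those of its neighbors, listed by port.

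Fix a root $u$ and a depth $d \geq 1$. As in \cite{drop}, the \emph{$d$-hop neighborhood} $N$ consists of the nodes within distance $d$ of $u$, and the edges that have an endpoint within distance $d-1$. Isomorphisms preserve the root and the features, but need not preserve ports. Let $\Gamma$ be the set of nodes of $N$ other than $u$.

A DropGNN makes $r$ independent runs, and in each of them it drops every node independently with probability $p$. Port numbers are the same in all runs, and a port leading to a dropped node receives nothing. Runs that drop $u$ give no embedding for $u$ and are ignored. In any other run, the set $S \subseteq \Gamma$ of dropped nodes is the \emph{dropout} of the run, or a \emph{$k$-dropout} if $|S|=k$. A collection of runs is \emph{$1$-complete} if it contains the $0$-dropout and every $1$-dropout; it may contain any other dropouts too. These are the same observations that the proof in \cite{drop} uses.

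\subsection{Idea and motivation} \label{sec:idea}

Our GNN concatenates its messages:
\begin{equation} \label{eq:gnn}
h_v^{(0)} = f_v, \qquad h_v^{(k+1)} = \big(f_v,\, h_{v_1}^{(k)},\, \dots,\, h_{v_\Delta}^{(k)}\big).
\end{equation}
Here $v_i$ is the neighbor at port $i$ of $v$, and its entry is filled with zeros if it is dropped or does not exist. This is a valid layer, since $f_v$ is the first block of $h_v^{(k)}$. We call $h_u^{(d)}$ the \emph{view} of the run.

By a \emph{walk}, we always mean a walk of length at most $d$ from $u$ in the graph before any dropout. We write it as the word of ports by which it leaves its successive nodes, with $\varepsilon$ for the empty word. Expanding \eqref{eq:gnn}, the view has one block for each word $w$ of length at most $d$. If $w$ is a walk that avoids the dropout, this block is the feature of its last node; otherwise it is zero. A walk that visits a dropped node is \emph{lost}.

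We order the walks by length, and lexicographically within each length. The \emph{key} of a view is its first lost walk, if there is one. We will show that in the $1$-complete case, the following rule outputs a copy of $N$.
\begin{quote}
\textbf{Nodes:} the root $\varepsilon$, and the keys of the observed views.

\textbf{Edges:} join $a < b$ if, for some port $i$, the word $ai$ is a walk that is lost in every observed view with key $b$.
\end{quote}

\subsection{Motivational example}

Let $d=2$, and compare a $4$-cycle with an $8$-cycle. All features are equal, port $1$ always leads clockwise, and port $2$ counterclockwise. Both graphs have the walks $\varepsilon, 1, 2, 11, 12, 21, 22$, so their $0$-dropout views agree. Their $1$-dropouts lose the following walks.
\begin{center}
\begin{tabular}{lll}
\toprule
Key & $4$-cycle & $8$-cycle \\
\midrule
$1$ & $1, 11, 12$ & $1, 11, 12$ \\
$2$ & $2, 21, 22$ & $2, 21, 22$ \\
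$11$ & $11, 22$ & $11$ \\
$22$ & (not a key) & $22$ \\
\bottomrule
\end{tabular}
\end{center}
In the $4$-cycle, every view with key $11$ loses $22$, so the rule joins $2$ to $11$ and closes the cycle. The $8$-cycle has a $2$-dropout that also loses exactly $11$ and $22$. This does not mislead the rule, because another view with key $11$ retains $22$.

\section{Theoretical analysis}

\subsection{Required number of runs}

Let $\gamma \geq 1$ be an integer upper bound on $|\Gamma|$, and choose $p = \frac{1}{\gamma+1}$ as in \cite{drop}. We allow an error probability of $\frac1t<1$. Our rule ignores how often a view appears, so each dropout of size at most $1$ only has to occur once.

\begin{lemma} \label{lem:runs}
If $r \geq e(\gamma+1)\ln t$, then any prescribed dropout of size at most $1$ occurs with probability at least $1-\frac1t$. If $r \geq e(\gamma+1)\ln((\gamma+1)t)$, then the runs are $1$-complete with probability at least $1-\frac1t$.
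\end{lemma}

This covers the setting of \cite[Theorems~1 and~4]{drop}, where the explicit requirement is $r \geq \frac{3e}{\delta^2}(\gamma+1)\ln(2\gamma t)$ for a constant $0<\delta \leq 1$. The proof is in Appendix~\ref{app:runs}. The finer question of dropout frequencies is treated in Appendix~\ref{app:freq}.

\subsection{Expressive power with port numbers}

The rule of Section~\ref{sec:idea} recovers the whole neighborhood. To separate two given neighborhoods, it is even enough to apply a small multilayer perceptron (MLP) to each view and sum over the runs.

\begin{theorem} \label{th:main}
In the $1$-complete case, DropGNNs with port numbers separate every pair of non-isomorphic $d$-hop neighborhoods. More precisely, the following holds for the GNN \eqref{eq:gnn}.
\begin{itemize}
\item[(a)] The set of views of any $1$-complete collection of runs determines $N$ up to isomorphism.
\item[(b)] For any two non-isomorphic neighborhoods, with any port numberings, there is a ReLU MLP $\varphi$ such that the sum of $\varphi(h_u^{(d)})$ over the runs is always $0$ on one of them, and is at least $1$ on the other whenever one particular dropout of size at most $1$ occurs.
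\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{app:main}. By part (a), one permutation-invariant function of the runs returns the isomorphism class of $N$, whichever port numbering was chosen. By part (b) and Lemma~\ref{lem:runs}, if $\gamma$ bounds $|\Gamma|$ in both neighborhoods, then $r \geq e(\gamma+1)\ln t$ runs separate them with one-sided error at most $\frac1t$.

\section{Conclusion}

With port numbers, the first walk lost in a run names one of the dropped nodes. Once the runs are grouped by this name, the neighborhood can be read off directly. Like the original theorem, this is a statement about expressiveness: our embeddings have $1+\Delta+\dots+\Delta^d$ blocks, and we make no claim that training finds such a network.

\appendix

\section{Proof of Lemma \ref{lem:runs}} \label{app:runs}

Since $p \leq 1-p$, a given dropout of size at most $1$ has probability at least $p(1-p)^\gamma \geq \frac{1}{e(\gamma+1)}$ in each run, including the survival of $u$. Hence all $r$ runs miss it with probability at most $\exp\big(-\frac{r}{e(\gamma+1)}\big)$. This gives the first claim. There are at most $\gamma+1$ such dropouts, so a union bound gives the second. \hfill$\square$

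\section{Expressiveness with port numbers} \label{app:main}

\subsection{Proof of Theorem \ref{th:main}(a)}

The $0$-dropout gives the observed view with the most non-zero blocks. It lists all the walks, with the features of their last nodes. Comparing with it, we find the lost walks and the key of every other view. So the rule of Section~\ref{sec:idea} depends only on the set of views, and it remains to show that it outputs $N$.

Let the \emph{address} $a(v)$ of a node $v$ of $N$ be the first walk that visits $v$. Since shorter walks come first, $a(v)$ is a shortest path ending at $v$. In particular, different nodes have different addresses, and $a(u)=\varepsilon$. A walk is lost exactly when it visits a dropped node, so
\begin{equation} \label{eq:key}
\text{a dropout } S \neq \emptyset \text{ gives the key } \min_{v \in S} a(v).
\end{equation}

\paragraph{Nodes.} By \eqref{eq:key}, every key is an address, and for each $y \in \Gamma$ the observed dropout $\{y\}$ gives the key $a(y)$. Thus $v \mapsto a(v)$ is a bijection from the nodes of $N$ to the nodes of the rule. The feature of $v$ is block $a(v)$ of the $0$-dropout view.

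\paragraph{Edges.} Let $a(x)<a(y)$, and suppose that $xy$ is an edge of $N$. As $x$ is no farther from $u$ than $y$ is, it is within distance $d-1$, so $a(x)$ extends along this edge to a walk $a(x)i$. By \eqref{eq:key}, every run with key $a(y)$ drops $y$, and therefore loses this walk.

Conversely, suppose that a walk $a(x)i$ is lost in every observed view with key $a(y)$. Then it is lost under the dropout $\{y\}$, so it visits $y$. Its prefix $a(x)$ does not visit $y$, because $a(x)<a(y)$. Hence its last step goes from $x$ to $y$, and $xy$ is an edge of $N$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}(b)}

Let $N_1 \not\cong N_2$, and let $V_j$ be the finite set of views of $N_j$ under all possible dropouts. If $V_1 \cap V_2$ contained the views of all $0$- and $1$-dropouts of both neighborhoods, it would be the set of views of a $1$-complete collection of runs on each of them, contradicting (a). So, after exchanging the indices if necessary, some dropout of size at most $1$ in $N_1$ has a view $z \notin V_2$. Put
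\[ \eta = \min_{z' \in V_2} \|z'-z\|_1 > 0, \qquad \varphi(h) = \mathrm{ReLU}\big(1 - \|h-z\|_1/\eta\big). \]
This is a ReLU MLP, since $|s| = \mathrm{ReLU}(s)+\mathrm{ReLU}(-s)$. It is non-negative, vanishes on $V_2$, and equals $1$ at $z$. Its sum over the runs is therefore always $0$ on $N_2$, and at least $1$ on $N_1$ once that dropout occurs. \hfill$\square$

\subsection{Briefly on uniformity}

The layers \eqref{eq:gnn} do not depend on the pair of neighborhoods, except through $\Delta$. If the features come from a finite set, then only finitely many views exist for given $d$ and $\Delta$. Using one indicator like $\varphi$ for each of them, the sum over the runs reveals the set of observed views. By (a), this single DropGNN separates all non-isomorphic pairs in the $1$-complete case.

If the features come from a countable set and arbitrary update functions are allowed, one can also replace each tuple in \eqref{eq:gnn}, without its trailing zero entries, by an injective positive integer code. The resulting scalar embedding still determines the surviving walks and their features, so (a) then holds with no degree bound.

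\section{Dropout frequencies} \label{app:freq}

This appendix is not needed for Theorem~\ref{th:main}. Let $|\Gamma|=\gamma$, let $X_S$ count the runs with dropout $S$, and let $\mu = rp(1-p)^\gamma \geq rp/e$ be the mean of $X_S$ for $|S|=1$. The two conclusions below are those of \cite[Theorems~1 and~2]{drop}. The second is stated there for $\Omega(\gamma^2+\gamma\log \gamma t)$ runs, and proved by a union bound over all subsets of $\Gamma$. A union bound over pairs removes the quadratic term.

\begin{theorem} \label{th:freq}
For each $\delta \in (0,1)$ there is a constant $C$ such that, if $r \geq C\gamma\ln(2\gamma t)$, then with probability at least $1-\frac1t$:
\begin{itemize}
\item $|X_S-\mu| \leq \delta\mu$ for all $S$ with $|S|=1$;
\item provided that $(1-\delta)\gamma>1$, also $X_S<(1-\delta)\mu$ for all $S$ with $|S| \geq 2$.
\end{itemize}
\end{theorem}

The proviso says that the mean frequency $\mu/\gamma$ of a $2$-dropout is below the threshold. The proof in \cite{drop} needs it too.

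\paragraph{Proof.} We use the standard Chernoff bounds for a binomial variable $Z$:
\begin{align*}
\Pr(|Z-m| \geq \delta m) &\leq 2e^{-\delta^2m/3} && \text{if } \mathbb{E}Z=m,\\
\Pr(Z \geq (1+\lambda)m) &\leq e^{-\lambda^2m/(2+\lambda)} && \text{if } \mathbb{E}Z \leq m \text{ and } \lambda>0.
\end{align*}
As in \cite{drop}, the first bound shows that the first conclusion fails with probability at most $2\gamma e^{-\delta^2\mu/3}$.

For the second conclusion, let $g$ be the least integer with $(1-\delta)g>1$, so that $\gamma \geq g$. We bound each $X_S$ with $|S| \geq 2$ by a binomial counter of mean at most $\mu/g$. If $\gamma+1 \geq eg$, we count for each pair of nodes in $\Gamma$ the runs that drop both. This has mean $rp^2 \leq e\mu p \leq \mu/g$, and it bounds $X_S$ for every $S$ containing the pair. If $\gamma+1<eg$, we use the fewer than $2^{eg}$ variables $X_S$ themselves, whose means are $\mu\gamma^{1-|S|} \leq \mu/g$.

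Apply the second Chernoff bound to each counter, with $m=\mu/g$ and $1+\lambda=(1-\delta)g$. The total failure probability is at most $K\gamma^2e^{-c\mu}$, where $K,c>0$ depend only on $\delta$. Since $\mu \geq \frac{r}{2e\gamma} \geq \frac{C}{2e}\ln(2\gamma t)$, this is at most $\frac1t$ for a large enough $C$. \hfill$\square$

\end{document}
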